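# LARGE COVARIANCE MATRIX ESTIMATION: A SHORT PROOF OF THE ORACLE CONTRACTION BOUND UNDER A SHARP PENALTY CONDITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Non-convex penalties reduce the bias of sparse covariance estimators. For a majorization-minimization (MM) estimator of this kind, Wei and Zhao stated that the error at each stage is at most the oracle error, plus an optimization error, plus $\delta<1$ times the previous error. In this paper, we derive this inequality under their assumptions from one entrywise estimate and the Cauchy–Schwarz inequality. The factor $\delta$ can be any number for which the derivative of the penalty lies between two explicit lines of slope $-\delta$, truncated at zero. It can be taken below one for SCAD and MCP in their usual parameter ranges, and for every admissible penalty when the constant $c$ in their assumptions exceeds one. Some restriction is needed, since a $2\times2$ example refutes the statement as printed. We show that our condition is necessary and sufficient for the existence of a data-independent $\delta<1$.

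***Index Terms*—** Covariance estimation, non-convex penalty, multistage convex relaxation, contraction, oracle rate.

## 1. INTRODUCTION

Covariance matrices underlie much of multivariate statistics and signal processing. In high dimensions they are often estimated under a sparsity assumption, by thresholding [3] or by an $\ell_1$ penalty combined with a device that enforces positive definiteness [4, 5]. The $\ell_1$ penalty shrinks large entries along with small ones. The smoothly clipped absolute deviation (SCAD) penalty [6] and the minimax concave penalty (MCP) [7] avoid this, and the resulting problems can be handled by repeated reweighting [8, 9].

Wei and Zhao [1] applied this approach to covariance estimation. Their main result, [1, Theorem 6], is a contraction inequality for the errors of successive stages, from which the oracle rate follows. The conference paper prints no proof. We have not been able to consult the journal version [2], so all our comments on the statement refer to [1].

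The established route to such inequalities goes back to Zhang [9] and is developed in [10–12]. One enlarges the true support by the entries whose weights have become small, and proves a crude error bound on the enlarged set. An induction over the stages then shows that this set stays comparable in size to the support. Finally, the terms it contributes are estimated again through the previous error.

A second line of work uses a Lipschitz constant of the penalty derivative. Huang and Zhang [13] and Feng and Zhang [14] use it to control the error carried from one regression stage to the next. Wang et al. [15] use it to show that an exact, closed-form singular value iteration is a contraction, with the same factors for SCAD and MCP that appear below. These arguments do not cover derivatives with jumps, which [1] allows.

In this paper, we give a proof with no enlarged support, no preliminary error bound, no induction and no continuity assumption. It starts from the standard pairing of the optimality condition with the error, as in [13, Lemma 1]. Charging the weights to the previous error is also an idea from [9–14]. Our simplification is to do this at every entry before summing, so that no entries need to be counted. This is possible because the covariance loss, unlike a high-dimensional regression loss, is strongly convex on its whole domain.

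Under the assumptions of [1], the proof gives the inequality with its original constants and an explicit $\delta$. This $\delta$ is not always below one, and the printed claim that it can be chosen so is false in general (Example 9). We prove that our argument gives $\delta<1$ for every penalty for which the claim holds with a data-independent $\delta$ (Proposition 10).

## 2. PROBLEM FORMULATION

Let $\mathbf S=\frac1n\sum_{l=1}^n(\mathbf x_l-\bar{\mathbf x})(\mathbf x_l-\bar{\mathbf x})^\top$ be the sample covariance matrix of $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$. For $\tau,\lambda>0$, the problem studied in [1] is

$$\min_{\mathbf\Sigma\succ\mathbf 0}\ f(\mathbf\Sigma)+\sum_{i\ne j}p_\lambda(|\Sigma_{ij}|),\qquad f(\mathbf\Sigma)=\tfrac12\|\mathbf\Sigma-\mathbf S\|_F^2-\tau\log\det\mathbf\Sigma. \tag{1}$$

We have $\nabla f(\mathbf\Sigma)=\mathbf\Sigma-\mathbf S-\tau\mathbf\Sigma^{-1}$. Since $-\log\det$ is convex,

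$$\|\mathbf X-\mathbf Y\|_F^2\le\langle\nabla f(\mathbf X)-\nabla f(\mathbf Y),\mathbf X-\mathbf Y\rangle\qquad\text{for all }\mathbf X,\mathbf Y\succ\mathbf 0. \tag{2}$$

**Assumption 1.** *The penalty $p_\lambda$ is non-decreasing and almost everywhere differentiable on $[0,\infty)$, with $p_\lambda(0)=0$. Its derivative $p'_\lambda:[0,\infty)\to[0,\lambda]$ is non-increasing, and $p'_\lambda(0)=p'_\lambda(0+)=\lambda$.*

At a kink, $p'_\lambda$ denotes the value used by the algorithm. Write $t_+=\max\{t,0\}$. MCP has $p'_\lambda(t)=(\lambda-t/a)_+$ with $a>1$, and SCAD has $p'_\lambda(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}$ with $a>2$.

## 3. OPTIMIZATION ALGORITHM

The MM algorithm starts from $\widetilde{\mathbf\Sigma}^{(0)}$, which is $\mathbf I$ in [1]. At stage $k=1,\dots,K$, it linearizes the penalty at the last iterate and approximately solves

$$\min_{\mathbf\Sigma\succ\mathbf 0}\ f(\mathbf\Sigma)+\sum_{i\ne j}\Lambda_{ij}|\Sigma_{ij}|,\qquad \Lambda_{ij}=p'_\lambda\big(|\widetilde\Sigma^{(k-1)}_{ij}|\big). \tag{3}$$

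**Definition 2.** A matrix $\mathbf X\succ\mathbf 0$ is *$\varepsilon$-optimal* for (3) if the residual $\mathbf E=\nabla f(\mathbf X)+\mathbf\Lambda\odot\mathbf\Xi$ satisfies $\|\mathbf E\|_{\max}\le\varepsilon$ for some $\mathbf\Xi\in\partial\|\mathbf X\|_{1,\mathrm{off}}$. The last condition means that $\Xi_{ii}=0$, and that $|\Xi_{ij}|\le1$ and $\Xi_{ij}X_{ij}=|X_{ij}|$ for $i\ne j$.

The iterate $\widetilde{\mathbf\Sigma}^{(k)}$ is any $\varepsilon$-optimal solution of (3).

## 4. THEORETICAL RESULTS

### 4.1. Assumptions

Let $\mathbf\Sigma^*$ be the true covariance matrix, $\mathcal S^*$ the set of positions of its nonzero entries, and $s^*=|\mathcal S^*|$. The following conditions are those of [1], with the same numbering.

**Assumption 3.** *The eigenvalues of $\mathbf\Sigma^*$ lie in $[1/\kappa,\kappa]$ for some $\kappa\ge1$.*

**Assumption 4.** *There are constants $0<c<\alpha$ such that $p'_\lambda(c\lambda)\ge\lambda/2$ and $p'_\lambda$ vanishes on $[\alpha\lambda,\infty)$.*

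**Assumption 5.** *Every $(i,j)\in\mathcal S^*$ satisfies $|\Sigma^*_{ij}|\ge\mu:=(\alpha+c)\lambda$.*

From Assumption 3 we need only $\mathbf\Sigma^*\succ\mathbf 0$, which places the diagonal in $\mathcal S^*$.

### 4.2. Statistical Analysis

**Theorem 6.** *Let Assumptions 1, 3, 4, and 5 hold, and let $\lambda\ge2(\|\nabla f(\mathbf\Sigma^*)\|_{\max}+\varepsilon)$. Let $\delta>0$ satisfy*

$$\frac\lambda2-\delta t\ \le\ p'_\lambda(t)\ \le\ \delta(\mu-t)_+\qquad\text{for all }t\ge0. \tag{4}$$

*Then, for any initial value and $1\le k\le K$,*

$$\big\|\widetilde{\mathbf\Sigma}^{(k)}-\mathbf\Sigma^*\big\|_F\le\big\|(\nabla f(\mathbf\Sigma^*))_{\mathcal S^*}\big\|_F+\varepsilon\sqrt{s^*}+\delta\big\|\widetilde{\mathbf\Sigma}^{(k-1)}-\mathbf\Sigma^*\big\|_F. \tag{5}$$

*Condition (4) always holds with $\delta=1/c$. It also holds with $\delta=L$ if $p'_\lambda$ is $L$-Lipschitz.*

*Proof.* Put $\mathbf G=\nabla f(\mathbf\Sigma^*)$, $\mathbf\Delta=\widetilde{\mathbf\Sigma}^{(k)}-\mathbf\Sigma^*$ and $\mathbf D=\widetilde{\mathbf\Sigma}^{(k-1)}-\mathbf\Sigma^*$. By (2) and Definition 2,

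$$\|\mathbf\Delta\|_F^2\le\sum_{i,j}T_{ij},\qquad T_{ij}=(E_{ij}-G_{ij}-\Lambda_{ij}\Xi_{ij})\Delta_{ij}.$$

On $\mathcal S^*$ we have $|D_{ij}|\ge(\mu-|\widetilde\Sigma^{(k-1)}_{ij}|)_+$. The upper bound in (4) gives $\Lambda_{ij}\le\delta|D_{ij}|$, so

$$T_{ij}\le\big(|G_{ij}|+\varepsilon+\delta|D_{ij}|\big)|\Delta_{ij}|.$$

Off $\mathcal S^*$ we have $\Xi_{ij}\Delta_{ij}=|\Delta_{ij}|$ and $D_{ij}=\widetilde\Sigma^{(k-1)}_{ij}$. The lower bound in (4) gives

$$T_{ij}\le\big(\lambda/2-\Lambda_{ij}\big)|\Delta_{ij}|\le\delta|D_{ij}|\,|\Delta_{ij}|.$$

Summing and applying Cauchy–Schwarz,

$$\|\mathbf\Delta\|_F^2\le\big(\|\mathbf G_{\mathcal S^*}\|_F+\varepsilon\sqrt{s^*}+\delta\|\mathbf D\|_F\big)\|\mathbf\Delta\|_F,$$

which yields (5).

It remains to check the two values of $\delta$. For $\delta=1/c$, the right side of (4) is at least $\lambda$ on $[0,\alpha\lambda]$, and $p'_\lambda=0$ beyond that interval. The left side is negative for $t>c\lambda$, and $p'_\lambda\ge\lambda/2$ on $[0,c\lambda]$. In the Lipschitz case, $\lambda-Lt\le p'_\lambda(t)\le L(\alpha\lambda-t)_+$. ∎

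**Remark 7.** Theorem 6 gives the conclusion of [1, Theorem 6], with $\delta\in(0,1)$, in each of the following cases:

- any admissible penalty with $c>1$, where $\delta=1/c$;
- MCP with $a>1$ and any admissible $c$, where $\delta=1/a$;
- SCAD with $a>2$ and any admissible $c$, where $\delta=1/(a-1)$.

In particular, the penalty used in the experiments of [1] has $\delta=1/2$. Restrictions on the analogue of $c$ also occur in earlier work: it is set to a large constant in [11, Appendix A] and bounded below in [12, Proposition 2.2].

We next recover the oracle rate of [1, Corollary 8], with the sample size requirement and the probability made explicit.

**Corollary 8.** *Let Assumptions 1, 3, 4, and 5 hold, let (4) hold with a fixed $\delta<1$, and let $\widetilde{\mathbf\Sigma}^{(0)}=\mathbf I$. Let the $\mathbf x_l$ be i.i.d., centered and sub-Gaussian with covariance $\mathbf\Sigma^*$, where $d\ge2$ and $n\ge\log d$. Take $\lambda=C\sqrt{(\log d)/n}$ with $C$ a sufficiently large constant, and*

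$$\tau\lesssim\frac{\sqrt{s^*/n}}{\|(\mathbf\Sigma^*)^{-1}\|_F},\qquad\varepsilon\lesssim\frac1{\sqrt n},\qquad K\ge1+\frac{\log(\lambda\sqrt n)}{\log(1/\delta)}.$$

*Then for every $\gamma\ge1$, with probability at least $1-d^{-1}-\gamma^{-2}$,*

$$\big\|\widetilde{\mathbf\Sigma}^{(K)}-\mathbf\Sigma^*\big\|_F\lesssim\gamma\sqrt{s^*/n}.$$

*The constants depend only on $\delta$, the sub-Gaussian norm, and the constants in the conditions on $\tau$ and $\varepsilon$.*

*Proof.* Write $\mathbf N=\mathbf\Sigma^*-\mathbf S$ and $e_k=\|\widetilde{\mathbf\Sigma}^{(k)}-\mathbf\Sigma^*\|_F$, and suppose that $\|\mathbf N\|_{\max}+\varepsilon\le\lambda/2$. Since $\mathbf G=\mathbf N-\tau(\mathbf\Sigma^*)^{-1}$, we can repeat the preceding proof with $\mathbf N$ in place of $\mathbf G$ and bound the extra term $\tau\langle(\mathbf\Sigma^*)^{-1},\mathbf\Delta\rangle$ by Cauchy–Schwarz. This gives

$$e_k\le r+\delta e_{k-1},\qquad r=\|\mathbf N_{\mathcal S^*}\|_F+\varepsilon\sqrt{s^*}+\tau\|(\mathbf\Sigma^*)^{-1}\|_F.$$

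At $k=1$ all off-diagonal weights equal $\lambda$, so $\delta|D_{ij}|$ may be replaced by $\lambda$ on $\mathcal S^*$ and by $0$ elsewhere. Hence $e_1\le r+\lambda\sqrt{s^*}$, and

$$e_K\le\frac r{1-\delta}+\delta^{K-1}\lambda\sqrt{s^*}\le\frac r{1-\delta}+\sqrt{s^*/n}.$$

We now use three standard facts [16, Sections 2.6–2.8]. A product of two sub-Gaussian variables is sub-exponential. The mean of $n$ i.i.d. centered sub-exponential variables exceeds $y$ in modulus with probability at most $2e^{-c_1n\min\{y,y^2\}}$. For sub-Gaussian variables the bound is $2e^{-c_1ny^2}$. Here $c_1>0$ depends only on the corresponding norm.

Applied to $S_{ij}=\frac1n\sum_lx_{li}x_{lj}-\bar x_i\bar x_j$, these facts give

$$\mathbb P(|N_{ij}|>y)\le6e^{-c_0n\min\{y,y^2\}}$$

for a constant $c_0>0$. For large $C$ we have $\varepsilon\le\lambda/4$, and a union bound gives $\|\mathbf N\|_{\max}\le\lambda/4$ with probability at least $1-d^{-1}$. Integrating the tail gives $\mathbb E\|\mathbf N_{\mathcal S^*}\|_F^2\lesssim s^*/n$. Markov's inequality then shows that $r\lesssim\gamma\sqrt{s^*/n}$ with probability at least $1-\gamma^{-2}$. ∎

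## 5. COUNTEREXAMPLES

Nothing in this section is used in the proofs above. Its purpose is to show that condition (4) gives up no generality. Any $\mathbf S\succ\mathbf 0$ may serve as data, since it is the sample covariance matrix of the $2d$ points $\pm\sqrt d\,\mathbf S^{1/2}\mathbf e_i$.

### 5.1. A Numerical Example

**Example 9.** Take $\lambda=1$, $p'_\lambda(t)=(1-4t)_+$, $\alpha=1/4$, $c=1/8$, $\tau=15/64$, $\varepsilon=10^{-3}$, $\widetilde{\mathbf\Sigma}^{(0)}=\mathbf I$, and

$$\mathbf\Sigma^*=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix},\qquad\mathbf S=\frac1{32}\begin{pmatrix}22&21\\21&22\end{pmatrix}.$$

Then $\nabla f(\mathbf\Sigma^*)=\mathbf 0$, and all hypotheses of [1, Theorem 6] hold. The matrix $\frac{15}{16}\mathbf I$ solves the first subproblem exactly, with $\Xi_{12}=21/32$. By (2) and the monotonicity of subgradients, every $\varepsilon$-optimal solution is within Frobenius distance $2\varepsilon$ of it.

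At $k=1$, the left side of (5) is therefore at least $\sqrt{65/128}-0.002>0.710$. For any $\delta\le1$, the right side is at most $0.002+\sqrt{1/2}<0.710$. Thus the printed statement fails, even if $\delta$ may depend on the data.

### 5.2. Necessity of the Penalty Condition

**Proposition 10.** *Fix $p_\lambda$, $\alpha$ and $c$ satisfying Assumptions 1 and 4, and let $\delta\in(0,1)$. Suppose that (5) holds along every sequence of $\varepsilon$-optimal solutions started at $\mathbf I$, for all $d,K,\mathbf\Sigma^*,\mathbf S,\tau,\varepsilon$ satisfying Assumptions 3 and 5 and $\lambda\ge2(\|\nabla f(\mathbf\Sigma^*)\|_{\max}+\varepsilon)$. Then (4) holds with $\max\{\delta,2/3\}$ in place of $\delta$.*

*Proof.* **The upper bound.** It is trivial for $t\ge\mu$. Fix $t\in[0,\mu)$ and set $b=\min\{\mu,t+p'_\lambda(t)\}$. If $\mu-b\ge\lambda/2$, then $\mu-t\ge p'_\lambda(t)+\lambda/2\ge\frac32p'_\lambda(t)$, as required. Otherwise, define

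$$\mathbf P(x)=\begin{pmatrix}2\mu&x\\x&2\mu\end{pmatrix},\qquad\mathbf\Sigma^*=\mathbf P(\mu),\qquad\mathbf S=\mathbf P(b).$$

Let $x_0=0$ and $x_k=(b-p'_\lambda(x_{k-1}))_+$. Since $p'_\lambda$ is non-increasing, $0\le x_k\le t$ for all $k$.

The matrices $\mathbf P(x_k)$, $k\ge1$, have residuals $-\tau\mathbf P(x_k)^{-1}$, so they are successive $\varepsilon$-optimal solutions for $\varepsilon=\tau/\mu$. The condition on $\lambda$ holds for small $\tau$. Letting $\tau\to0$ in (5) gives

$$\mu-x_k\le\mu-b+\delta(\mu-x_{k-1})\qquad(k\ge2).$$

Taking the limit superior in $k$ yields $(1-\delta)(\mu-t)\le\mu-b$. Hence $b<\mu$, so $b=t+p'_\lambda(t)$ and $p'_\lambda(t)\le\delta(\mu-t)$.

**The lower bound.** We may assume $p'_\lambda(t)<\lambda/2$, so that $t>0$. Fix $g\in(p'_\lambda(t),\lambda/2)$. It suffices to prove $g-p'_\lambda(t)\le\delta t$ and then let $g\uparrow\lambda/2$. We construct data for which the barrier creates many spurious entries of size about $t$ at the first stage.

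Let $m$ be large. Partition $\{1,\dots,d-1\}$ into sets $\mathcal U$ and $\mathcal V$ of sizes $m$ and $m^4$, and define:

- $z=\lambda-m^{-2}$;
- $\mathbf v\in\mathbb R^d$, equal to $(\lambda+t-g)/z$ on $\mathcal U$ and to $1$ elsewhere;
- $\mathbf F$, the indicator matrix of $\mathcal F=(\mathcal U\times\mathcal V)\cup(\mathcal V\times\mathcal U)$;
- $\mathbf\Xi$, equal to $0$ on the diagonal, to $-1$ on the rest of the last row and column, and to $1$ elsewhere;
- $\mathbf R=z\mathbf v\mathbf v^\top-\lambda\mathbf\Xi+(g-t)\mathbf F$.

The matrix $\mathbf R$ vanishes on $\mathcal F$ and equals $-m^{-2}$ off the diagonal of $\mathcal V\times\mathcal V$. Its other $O(m^4)$ entries are bounded. Therefore

$$\|\mathbf R\|_F^2=O(m^4),\qquad\|\mathbf F\|_F^2=2m^5,\qquad\mathbf v^\top(t\mathbf F+\mathbf R)\mathbf v=-m^6+O(m^5)<0. \tag{6}$$

Write $\mathbf v=(\mathbf u^\top,1)^\top$. For $M>0$, let $\mathbf Q$ be the $(d-1)\times(d-1)$ matrix with entries $2M$ on the diagonal, $t$ on $\mathcal F$, and $M$ elsewhere. Put

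$$\mathbf A=\begin{pmatrix}\mathbf Q&-\mathbf Q\mathbf u\\-\mathbf u^\top\mathbf Q&\mathbf u^\top\mathbf Q\mathbf u\end{pmatrix},\qquad\mathbf\Sigma^*=\mathbf A-t\mathbf F-\mathbf R,\qquad\mathbf S=\mathbf\Sigma^*+g\mathbf F.$$

Then $\mathbf A\mathbf v=\mathbf 0$, and the off-diagonal signs of $\mathbf A$ are given by $\mathbf\Xi$. As $M\to\infty$, the smallest eigenvalue of $\mathbf A$ on $\mathbf v^\perp$ tends to infinity, as does the modulus of each entry outside $\mathcal F$.

By (6), $\mathbf v^\top\mathbf\Sigma^*\mathbf v$ and $\mathbf v^\top\mathbf S\mathbf v$ are positive, and they do not depend on $M$. Taking Schur complements with respect to $\operatorname{span}(\mathbf v)\oplus\mathbf v^\perp$ shows that $\mathbf\Sigma^*,\mathbf S\succ\mathbf 0$ for large $M$. Fix such an $M$ for which all entries of $\mathbf A$ and $\mathbf\Sigma^*$ outside $\mathcal F$ exceed $\mu$ in modulus. Since $\mathbf\Sigma^*$ vanishes on $\mathcal F$, Assumptions 3 and 5 hold.

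Now let $\tau\to0$ with $m$ and $M$ fixed, and take

$$\widetilde{\mathbf\Sigma}^{(1)}=\mathbf A+\frac{\tau\,\mathbf v\mathbf v^\top}{z\|\mathbf v\|_2^4},\qquad\text{so that}\qquad\tau\big(\widetilde{\mathbf\Sigma}^{(1)}\big)^{-1}=z\mathbf v\mathbf v^\top+\tau\mathbf A^\dagger,$$

where $\mathbf A^\dagger$ is the pseudoinverse. Because $\mathbf A-\mathbf S=z\mathbf v\mathbf v^\top-\lambda\mathbf\Xi$, the first-stage residual is $O(\tau)$.

On $\mathcal F$, the entries of $\widetilde{\mathbf\Sigma}^{(1)}$ share a value $t'\ge t$. For small $\tau$, the second-stage weights are therefore $p'_\lambda(t')\le p'_\lambda(t)$ on $\mathcal F$ and zero elsewhere. Take

$$\widetilde{\mathbf\Sigma}^{(2)}=\mathbf\Sigma^*+(g-p'_\lambda(t'))\mathbf F.$$

This matrix lies on the segment from $\mathbf\Sigma^*$ to $\mathbf S$, so its residual $-\tau(\widetilde{\mathbf\Sigma}^{(2)})^{-1}$ is also $O(\tau)$. Both iterates are thus $\varepsilon$-optimal for some $\varepsilon=O(\tau)$.

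Finally, $\nabla f(\mathbf\Sigma^*)=-g\mathbf F+O(\tau)$. Hence the condition on $\lambda$ holds for small $\tau$, and the first two terms on the right of (5) are $O(\tau)$. In the limit, (5) at $k=2$ gives

$$(g-p'_\lambda(t))\|\mathbf F\|_F\le\delta\big(t\|\mathbf F\|_F+\|\mathbf R\|_F\big).$$

Divide by $\|\mathbf F\|_F$ and let $m\to\infty$, using (6). ∎

Together, Theorem 6 and Proposition 10 show that [1, Theorem 6] holds with a data-independent $\delta\in(0,1)$ if and only if (4) holds for some $\delta<1$. For the capped $\ell_1$ penalty, where $p'_\lambda=\lambda$ on $[0,\alpha\lambda)$, condition (4) forces $\delta\ge1/c$. The requirement $c>1$ therefore cannot be weakened for the class as a whole.

## 6. CONCLUSION

In this paper, we have proved the contraction inequality of [1] by a single entrywise estimate. The argument gives a factor below one exactly when a data-independent one exists, which includes SCAD and MCP in their usual ranges and all admissible penalties with $c>1$. It uses the loss only through the global inequality (2). Whether the counting step can also be removed under restricted strong convexity is a question we do not address.
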